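# Central paths for a random constraint matrix and arbitrary right-hand side and objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note studies linear programs whose constraint matrix $A\in\mathbb R^{m\times n}$, $1\le m<n$, is standard Gaussian, while the right-hand side and objective are chosen by an adversary who knows $A$. We show that the expected number of line segments needed to follow the worst central path, in the neighborhood $x_is_i\ge x^Ts/n^2$, is $\Theta(n)$. We also show that, in real arithmetic, a simple interior-point method solves the worst instance exactly in $O(n^{3/2}\ln n)$ expected iterations. For $m$ proportional to $n$, earlier results give about $n^{7/2}$. The iteration bound becomes $O(n^{3/2}\ln(n/\tau))$ when an arbitrary matrix with entries in $[-1,1]$ is perturbed by independent Gaussian noise of standard deviation $\tau\le1$.

**Keywords:** Linear Programming, Central Path, Condition Measures, Smoothed Analysis.

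## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, where $1\le m<n$. We are concerned with the pair of linear programs

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ s=c-A^Ty\ge0\}.\tag{1}$$

If both are strictly feasible, their *central path* consists of the feasible pairs $(x(\mu),s(\mu))$, $\mu>0$, with $x_i(\mu)s_i(\mu)=\mu$ for all $i$.

The algorithm of Vavasis and Ye [13] solves (1) in $O(n^{3.5}\ln(n\bar\chi_A))$ iterations for any $b$ and $c$. Todd, Tunçel and Ye [12] proved that $E(\ln\bar\chi_A)=O(\min\{m\ln n,n\})$ for standard Gaussian $A$. Their model has an unusual feature: $b$ and $c$ may be chosen after $A$ has been drawn. By contrast, the smoothed analyses in [7, 11] perturb $b$ and $c$ as well. We ask how much this freedom is worth. *How many times can an adversary who controls $b$ and $c$ make the central path of a random matrix bend?*

For worst-case matrices the number of bends can be exponential [1]. For Gaussian matrices with $m$ proportional to $n$, the analysis in [12] gives $O(n^{4.5})$ iterations. Combining it with the algorithm of Dadush, Huiberts, Natura and Végh [4] gives $O(n^{3.5}\ln n)$, which up to logarithmic factors is the best earlier bound that we know. A better estimate of $\bar\chi_A$ cannot help. In this regime some basis has an exponentially small singular value [9, 10], so $\ln\bar\chi_A$ really is of order $n$. The methods of Allamigeon et al. [2] and Dadush, Ma, Natura and Végh [6] have running times governed by the number of line segments needed to follow the path, but that number still has to be estimated.

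Call an array *$\tau$-smoothed* if its entries are independent Gaussians with means in $[-1,1]$ and standard deviations in $[\tau,1]$, where $0<\tau\le1$. For such an $A$ we prove the following.

* The maximum over $b,c$ of the number of segments needed in the neighborhood $x_is_i\ge(\tau/n)\,x^Ts/n$ has expectation $\Theta(n)$.
* A path-following method solves (1) exactly, and the maximum over $b,c$ of its number of iterations has expectation $O(n^{3/2}\ln(n/\tau))$. No starting point need be supplied.

The count of segments is sharp up to a constant factor. We do not claim this for the count of iterations, where our lower bound is $\Omega(n)$.

The argument starts from another theorem of [12]: up to a factor $\sqrt n$, $1/\bar\chi_A$ is the least value of Ye's measure $\sigma$ [15] over all signings of $A$. Paying $\ln\bar\chi_A$ at each bend thus means paying each time for the worst of exponentially many cones. We show that a given path involves only two nested chains of cones, and that each cone is paid for once, through a measure like $\sigma$. Moreover, the adversary has in effect only $O(n\ln(n/\tau))$ bits with which to select the chains.

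We use the 2-norm and take products, quotients and absolute values of vectors componentwise. We write $[k]=\{1,\dots,k\}$, $\mathbf 1$ for the vector of ones, and $\mathbf 1_H$ for the indicator vector of $H$. The range of $A^T$ is $S$. Thus (1) asks for complementary nonnegative vectors in given translates of $S^\perp$ and $S$, and the two problems play symmetric roles.

## 2 What Replaces $\bar\chi_A$?

Call a subspace $V\subset\mathbb R^n$ of dimension $d$, $1\le d<n$, *generic* if no nonzero vector of $V$ has $d$ zero components. If the rows of $G$ form a basis of $V$, this says that every $d\times d$ submatrix $G_B$ is nonsingular. We call $A$ generic if $S$ is. Put

$$\bar\chi=\max_B\|G_B^{-1}G\|,\qquad \Delta=\max_B\frac{\det(GG^T)^{1/2}}{|\det G_B|}.$$

For $V=S$, the first quantity is $\bar\chi_A$ by [12, Theorem 1]. If $G_B^{-1}G=[I,Z]$, the expressions being maximized are $(1+\|Z\|^2)^{1/2}$ and $\det(I+ZZ^T)^{1/2}$, and the rows of $[-Z^T,I]$ span $V^\perp$. Hence $V^\perp$ is generic with the same $\bar\chi$ and $\Delta$, and $\bar\chi\le\Delta\le\bar\chi^{\,n}$.

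A nonzero vector of a generic $V$ is *elementary* if it has $d-1$ zero components. We need three facts.

**(E1)** The nonzero components of an elementary vector differ in absolute value by a factor of at most $\bar\chi$. Indeed, after division by any one of them, the vector is a row of some $G_B^{-1}G$.

**(E2)** If $0\le\xi\in V$ and $\xi_j>0$, there is an elementary $\xi^j\ge0$ with $\xi^j_j=1$ and support inside that of $\xi$. To see this, decompose $\xi$ into extreme rays of $V\cap\mathbb R^n_+$.

**(E3)** The zero components of a nonzero vector of $V$ can all be made positive by an arbitrarily small perturbation within $V$. Hence, by Gordan's theorem, $V$ or $V^\perp$ contains a positive vector.

Now fix an ordering of the coordinates and label them $1,\dots,n$ accordingly. For $k>d$ let

$$\kappa_k=\max_{0\ne z\in V}\|z_{[k]}\|/\|z_{[k-1]}\|\ \ge 1 .$$

If $g_k$ is the $k$th column of $G$ and $W_k=G_{[k]}G_{[k]}^T$, then $\kappa_k^2=1+g_k^TW_{k-1}^{-1}g_k=\det W_k/\det W_{k-1}$. Therefore

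$$\prod_{k>d}\kappa_k\le\Delta.\tag{2}$$

A *weight* is a vector $w$ that is positive on $[d]$ and zero elsewhere. For $k\ge d$ define

$$\phi_k(z)=z_1+\dots+z_k,\qquad C_k=\{z\in V:z_{[k]}\ge0\},\qquad P_k=\{z\in C_k:w^Tz\le1\}.$$

Each $P_k$ is a polytope whose nonzero vertices are elementary. If $C_k\ne\{0\}$, set

$$r_k=\max_{z\in P_k}\phi_k(z),\qquad \sigma_k=\frac1{r_k}\max_{z\in P_k}z_k\ \le1 .$$

Otherwise set $\sigma_k=1$. Like Ye's measure, $\sigma_k$ compares the largest value of one component with the largest sum of components. Finally, let

$$\Sigma(V)=\sup\sum_{k>d}\ln\frac1{\sigma_k},\qquad \Lambda(V)=\Sigma(V)+\Sigma(V^\perp)+\ln\Delta+n\ln n,$$

where the supremum is over all orderings and weights. We write $\Lambda(A)$ for $\Lambda(S)$. This quantity is always finite:

**Lemma 1** *If $V$ is generic, then $\sigma_k\ge1/(2n\bar\chi^2)$ for $k>d$. Hence $\Lambda(A)=O(n\ln(n\bar\chi_A))$ for generic $A$.*

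**Proof.** Suppose $C_k\ne\{0\}$, and let $z$ be a vertex of $P_k$ with $\phi_k(z)=r_k$. By (E1), its nonzero components have absolute value at least $r_k/(n\bar\chi)$, so we may assume $z_k=0$. Take an elementary $z'$ with $z'_k=1$ that vanishes at the other zeros of $z$. For $t=r_k/(n\bar\chi^2)$ we have $t|z'_j|\le|z_j|$ whenever $j\ne k$. Since $w_k=0$, the vector $(z+tz')/2$ lies in $P_k$, and its $k$th component is $t/2$. ∎

In Section 5 we show that $\Lambda(A)$ is much smaller than this for Gaussian $A$ with $m$ proportional to $n$. First we explain how it controls the central path.

## 3 Straight Parts of the Central Path

Let both problems in (1) be strictly feasible. Fix an optimal basis $B$, with complement $N$ and basic solutions $x^*,s^*\ge0$, so that $x^*_N=0$ and $s^*_B=0$.

Let $0\le\alpha<\beta\le\infty$, and let $(F,H)$ be a partition of $[n]$, with empty parts allowed. We call the interval $(\alpha,\beta)$ *primal-straight* with this partition if $N\subseteq H$ and

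**(a)** some $v\in S^\perp$ satisfies $v_H\ge x^*_H$ and $s^{*T}v\le\alpha$;

**(b)** every $z\in S^\perp$ with $z_H\ge0$ satisfies $|z_F|\le(s^{*T}z/\beta)\,x^*_F$.

Interchanging $(S^\perp,x^*,N,H)$ with $(S,s^*,B,F)$ defines *dual-straight* intervals. An interval of either kind is *straight*, and its *core* is

$$\{\mu:\ 1000n^2\alpha<\mu<\beta/(1000n^2)\}.$$

We shall see that $x_F$ and $s_H$ are nearly constant on a core. This is a strong form of the polarization studied in [2].

For strictly feasible $(x,s)$ and $\mu>0$, put $\delta=\|xs/\mu-\mathbf 1\|$, and call $(x,s,\mu)$ *centered* if $\delta\le1/4$. There is a unique decomposition

$$\mathbf 1=p+q,\qquad xp\in S^\perp,\quad sq\in S,$$

and it is orthogonal for the inner product with weights $x_is_i$. On the central path, $p=d\ln x/d\ln\mu$ and $q=d\ln s/d\ln\mu$.

Given $(F,H)$, let $\hat x\in x+S^\perp$ minimize first $\|\hat x_H/x_H\|$ and then $\|(\hat x-x)_F/x_F\|$. Let $\hat s\in s+S$ minimize first $\|\hat s_F/s_F\|$ and then $\|(\hat s-s)_H/s_H\|$. This is a two-layer version of the layered least squares step of [13], and is closely related to Ye's termination step [14]. Set

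$$\epsilon=\Big\|\Big(\frac{\hat x_H}{x_H},\frac{\hat s_F}{s_F}\Big)\Big\|,\qquad \eta=\Big\|\Big(\frac{(\hat x-x)_F}{x_F},\frac{(\hat s-s)_H}{s_H}\Big)\Big\|.$$

**Lemma 2** *Let $(x,s,\mu)$ be centered, with $\mu$ in the core of a straight interval $(\alpha,\beta)$ with partition $(F,H)$. Put $\rho=n^2\max\{\alpha/\mu,\mu/\beta\}<10^{-3}$. Then*

$$\epsilon\le3\alpha/\mu,\qquad \eta\le15\rho,\qquad \|p-\mathbf 1_H\|\le35\rho .$$

**Proof.** By symmetry, assume that the interval is primal-straight. The duality gap is $g=x^Ts=s^{*T}x+s^Tx^*\le\frac54n\mu$. With $v$ as in (a), the vector $z'=x-x^*+v\in S^\perp$ satisfies $z'_H\ge x_H$ and $s^{*T}z'\le g+\alpha$. Applying (b) to $z'$ and to $v$ gives $|x_F-x^*_F|\le(2n\mu/\beta)x_F^*$, so $x_F^*\le2x_F$.

For $z\in S^\perp$, let $t=\|z_H/x_H\|_\infty$. Both vectors $tz'\pm z$ are nonnegative on $H$. Applying (b) to them and subtracting gives $|z_F|\le t(2n\mu/\beta)x^*_F$. Hence

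$$\|z_F/x_F\|\le\frac{4\rho}{\sqrt n}\,\|z_H/x_H\|_\infty\qquad(z\in S^\perp).\tag{3}$$

Since $s-s^*\in S$, we also have

$$s_H^Tx_H^*\le s_H^Tv_H=s^{*T}v-s_F^Tv_F\le\alpha+(\alpha/\beta)g\le2\alpha .$$

As $x_is_i\ge\frac34\mu$, it follows that $\|\hat x_H/x_H\|\le\|x^*_H/x_H\|\le3\alpha/\mu$. By (3), both $\|(\hat x-x)_F/x_F\|$ and $\|(x^*-x)_F/x_F\|$ are at most $8\rho$.

Inequality (3) also gives $|s_F^Tz_F|\le5\rho\mu\|z_H/x_H\|$ on $S^\perp$. So there is a vector $\xi_H$ with $\|x_H\xi_H\|\le5\rho\mu$ such that $s_F^Tz_F+\xi_H^Tz_H=0$ on $S^\perp$. With $\xi_F=s_F$, we get $\xi\in S$ and $\|\xi_H/s_H\|\le7\rho$. Comparing $\hat s$ with $s-\xi$ shows that $\hat s_F=0$ and $\|(\hat s-s)_H/s_H\|\le7\rho$. This proves the bounds on $\epsilon$ and $\eta$.

Finally, $\tilde p=(x-x^*)/x$ is within $11\rho$ of $\mathbf 1_H$, and $\tilde q=\xi/s$ is within $7\rho$ of $\mathbf 1_F$. The decomposition $\mathbf 1-\tilde p-\tilde q=(p-\tilde p)+(q-\tilde q)$ is orthogonal for weights that differ by a factor of at most $5/3$. Thus $\|p-\tilde p\|\le18\rho\sqrt{5/3}\le24\rho$. ∎

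In particular, straight intervals with different partitions have disjoint cores. We measure subsets of $(0,\infty)$ by their *length* $\int d\mu/\mu$. The plan is to bound the length of the curved part of the path by showing that the cores leave little room for it.

**Theorem 1** *Let $A$ be generic, and let $b,c$ make both problems in (1) strictly feasible. Then there are at most $n$ straight intervals whose cores cover $(0,\infty)$ except for a set of length $O(\Lambda(A))$.*

**Proof.** Write $\Lambda=\Lambda(A)$. Suppose first that $x_{\min}=\min_{i\in B}x_i^*$ and $s_{\min}=\min_{j\in N}s_j^*$ are positive. (By (E3), this alone implies strict feasibility.)

*A chain of intervals.* Use the notation of Section 2 with $V=S^\perp$, $d=n-m$, $N=[d]$ and $w=s^*$. Order $B$ greedily: once $1,\dots,k$ are assigned, give the label $k+1$ to a remaining index $j$ that maximizes $\max_{0\ne z\in V}|z_j|/(x_j^*\|z_{[k]}\|)$. Then

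$$|z_j|/x_j^*\le\kappa_{k+1}\|z_{[k]}\|/x^*_{k+1}\qquad(z\in V,\ j>k\ge d).\tag{4}$$

Taking $k=d$ and $z_{[d]}$ a coordinate vector, and using (E1), gives $x^*_{d+1}\le\Delta^2x_{\min}$.

Let $\ell$ be the largest $k\le n-1$ with $C_k\ne\{0\}$, and let $d\le k\le\ell$. By (4), condition (b) holds for $H=[k]$ with

$$\beta_k=x^*_{k+1}/(\kappa_{k+1}r_k).$$

Let $\alpha_k$ be the least $\alpha$ for which (a) holds with $H=[k]$. Then $\alpha_d=0$, and $\alpha_k>0$ for $k>d$.

If $v$ attains $\alpha_{k-1}$, then $|v_k|\le\kappa_kr_{k-1}\alpha_{k-1}$. Adding to $v$ a multiple of a point of $P_k$ that maximizes $z_k$, we obtain

$$\alpha_k\le\alpha_{k-1}+\frac{x_k^*+\kappa_kr_{k-1}\alpha_{k-1}}{\sigma_kr_k}.$$

Put $X_k=\max\{r_k\alpha_k,x^*_{k+1}\}$. Since $r_k\le2\kappa_kr_{k-1}$, we get $r_k\alpha_k\le(4\kappa_k/\sigma_k)X_{k-1}$, and therefore

$$X_k\le\frac{4\kappa_k\kappa_{k+1}}{\sigma_k}\,\max\Big\{1,\frac{\beta_k}{\alpha_k}\Big\}\,X_{k-1}\qquad(d<k\le\ell).$$

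Multiply these inequalities, and use (2) and $X_d=x_{d+1}^*$. With $X=X_\ell$, the result is

$$\sum_{d<k\le\ell}\max\Big\{0,\ln\frac{\beta_k}{\alpha_k}\Big\}\ \ge\ \ln\frac{X}{x_{\min}}-O(\Lambda).\tag{5}$$

Moreover $r_\ell\alpha_\ell\ge\phi_\ell(x^*)$, so $X\ge x_j^*$ for all $j\le\ell+1$.

The same construction in $S$ gives dual-straight intervals with $\emptyset\ne H\subsetneq N$. They satisfy the analogue of (5), with $s_{\min}$ and a number $X^\circ$ in place of $x_{\min}$ and $X$.

*The two ends.* Since $r_d=1/s_{\min}$, the interval $(0,\beta_d)$, which has $H=N$, satisfies $\beta_d\ge x_{\min}s_{\min}/\Delta$.

By (E3) and symmetry, assume that $S$ contains a positive vector. Then all cones of the dual chain are nontrivial, so $X^\circ\ge s_j^*$ for every $j$. In the primal chain $C_n=\{0\}$, and hence $C_{\ell+1}=\{0\}$. By Stiemke's theorem, some $\xi\in S$ is positive on $[\ell+1]$ and zero elsewhere. With $\xi^j$ as in (E2), the vector $v=\sum_{j\in N}s_j^*\xi^j\in S$ satisfies $v\ge s^*$ and $x^{*T}v\le n^2\Delta XX^\circ$. Thus $(n^2\Delta XX^\circ,\infty)$ is dual-straight with $H=\emptyset$.

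*Counting.* We have at most $2+(m-1)+(n-m-1)=n$ intervals. Their partitions are distinct, so their cores are disjoint. Put $D=\ln(XX^\circ/(x_{\min}s_{\min}))$. The space between the two end cores has length at most $D+O(\Lambda)$. Passing from an interval to its core loses length $O(\ln n)$. So by (5) and its dual, the other cores have total length at least $D-O(\Lambda)$. The uncovered length is therefore $O(\Lambda)$.

*Degenerate problems.* Apply the above to the basic solutions $x^*+t\mathbf 1_B$ and $s^*+t\mathbf 1_N$. Let $t\to0$ along a sequence on which the kinds and partitions of the intervals are fixed and their endpoints converge in $[0,\infty]$. Discard the limits with $\alpha\ge\beta$.

Condition (b) passes to the limit. So does (a), because $v$ may be chosen as a vertex of the polyhedron defined by its lower bounds; it then meets $d$ of these bounds and so remains bounded. A point outside the closures of the limiting cores is uncovered for all small $t$ in the sequence. Fatou's lemma completes the proof. ∎

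## 4 Counting Segments and Iterations

Let $\mathcal N(\gamma)$ be the set of strictly feasible pairs with $x_is_i\ge\gamma x^Ts/n$ for all $i$. Given two positive values of the gap, consider the least number of segments in a polygonal path in $\mathcal N(\gamma)$ that leads from one value to the other. Let $\Pi_\gamma(A)$ be the supremum of this number over the two values and over all strictly feasible choices of $b,c$. Recall that the gap is affine along any segment of feasible pairs.

**Theorem 2** *If $A$ is generic and $0<\gamma\le1/2$, then*

$$\frac n4\le\Pi_\gamma(A)=O\Big(n+\frac{\Lambda(A)}{\ln(1/\gamma)}\Big).$$

**Proof.** Over a core we have $\int\rho\,d\mu/\mu\le0.002$. By Lemma 2, each component of

$$x_F(\mu),\quad s_H(\mu),\quad x_H(\mu)/\mu,\quad s_F(\mu)/\mu\tag{6}$$

varies there by a factor of at most $e^{0.07}$. So the chord between two central points in the closure of a core lies in $\mathcal N(e^{-0.14})$.

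The chord between the central points at $\mu$ and $\gamma\mu$ always lies in $\mathcal N(\gamma)$. Indeed, $x_is_i\ge\gamma\mu$ on it by concavity of $\sqrt{x_is_i}$, while $x^Ts\le n\mu$. The upper bound now follows from Theorem 1.

For the lower bound, assume by symmetry that $m\ge n/2$, and let $d=n-m$. An elementary vector of $S^\perp$ has $m+1$ nonzero components, and we may take at least half of them to be positive. Label its zero components first and its positive components next. By (E3), some vector of $S^\perp$ is positive on $[\ell]$, where $\ell=d-1+\lceil(m+1)/2\rceil<n$.

Let $s^*=\mathbf 1_{[d]}$, $x^*_{[d]}=0$ and $x_k^*=M^k$ for $k>d$, with $M$ large, and take $b=Ax^*$, $c=s^*$. Constants in the rest of the proof may depend on $A$ and $\gamma$, but not on $M$. For $d\le k\le\ell$, conditions (a) and (b) hold with $H=[k]$, $\alpha=O(M^k)$ and $\beta=\Omega(M^{k+1})$. So the $k$th core contains $[M^{-1/4}\mu_k,M^{1/4}\mu_k]$, where $\mu_k=M^{k+1/2}$.

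If $(x,s)\in\mathcal N(\gamma)$ has gap $n\mu$, orthogonality gives $\sum_i(x_i/x_i(\mu)+s_i/s_i(\mu))=2n$. Hence all these ratios lie in $[\gamma/(2n),2n]$.

Suppose that one segment in $\mathcal N(\gamma)$ passes through both $\mu_k$ and $\mu_{k+1}$, where $d\le k<\ell$. On it, $s_{k+1}$ is an affine function of $\mu$. By (6) for the $k$th core, there is $\lambda>0$ such that $s_{k+1}=\Theta(\lambda\mu)$ on $[\mu_k,M^{1/4}\mu_k]$. The slope is then $\Theta(\lambda)$, so $s_{k+1}=\Theta(\lambda\mu)$ on all of $[\mu_k,\mu_{k+1}]$. But by (6) for the next core, $s_{k+1}$ varies by only a constant factor on $[M^{-1/4}\mu_{k+1},\mu_{k+1}]$. This is impossible for large $M$. Hence at least $\ell-d+1\ge n/4$ segments are needed. ∎

We turn to the algorithm. The Newton step at $(x,s,\mu)$ is the solution $(x',s')\in S^\perp\times S$ of $sx'+xs'=\mu\mathbf 1-xs$. We use the following standard estimate (see [8]). If $\delta\le1/2$, then all points of the step are strictly feasible with proximity at most $\delta$, and its endpoint has proximity at most $\delta^2/(\sqrt8(1-\delta))<1/4$.

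One iteration, starting from a centered triple, is as follows.

1. Put $H=\{i:p_i>1/2\}$ and $F=[n]\setminus H$. Compute $\hat x,\hat s,\epsilon,\eta$.
2. If $\eta\le1/40$ and $\epsilon\le1/80$, put $\theta=40\epsilon$ and replace $(x,s,\mu)$ by $\theta(x,s,\mu)+(1-\theta)(\hat x,\hat s,0)$, stopping if $\theta=0$. Otherwise, multiply $\mu$ by $1-1/(10\sqrt n)$.
3. Take a Newton step.

An iteration solves a constant number of least-squares problems, and no condition number needs to be known.

**Theorem 3** *Let $A$ be generic. For any $b,c$ and any centered starting triple, the algorithm stops at an optimal pair after $O(\sqrt n\,\Lambda(A))$ iterations.*

**Proof.** Suppose that the test in step 2 succeeds. For any positive $\theta\in[40\epsilon,1]$, the move multiplies $xs/\mu$ by $(\mathbf 1+u)(\mathbf 1+u')$, where $\|u\|\le\eta\le1/40$ and $\|u'\|\le\epsilon/\theta\le1/40$. So the points of the move are strictly feasible with $\delta\le1/3$, except that for $\epsilon=0$ the endpoint is a complementary feasible pair. If the test fails, the change in $\mu$ gives $\delta\le0.35/0.9<0.4$. In both cases, step 3 restores centering.

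Each iteration reduces $\ln\mu$ by at least $1/(10\sqrt n)$. By Theorem 1, only $O(\sqrt n\,\Lambda(A)+n)$ iterations start outside the cores. If an iteration starts in a core, Lemma 2 shows that step 1 finds its partition and that the test succeeds. The algorithm then stops or reaches $\mu\le120\alpha$, which is below that core. Thus at most $n$ iterations start in cores. ∎

The usual big-$M$ initialization destroys genericity. We therefore proceed in stages, in the spirit of the analytic center initialization of [5]. Set $\Lambda(\mathbb R^n)=0$.

**Proposition 1** *Let $A$ be generic and $\|a-\mathbf 1\|\le1/10$. Suppose that each of $S_1=S+\mathbb Ra$ and $S_2=S^\perp+\mathbb Ra$ is generic or equal to $\mathbb R^n$. Then, for any $b,c$, an optimal pair for (1), or a certificate that one of the two problems is infeasible, can be found in $O(\sqrt n\,(\Lambda(S)+\Lambda(S_1)+\Lambda(S_2)))$ iterations.*

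**Proof.** The triple $(a,a,1)$ is centered for the affine spaces $a+S^\perp$ and $a+S$. Repeatedly multiply $\mu$ by $1+1/(10\sqrt n)$ and take a Newton step, until $\|a/x\|$ or $\|a/s\|$ is at most $1/100$.

This takes $O(\sqrt n\ln(n\Delta))$ steps. Indeed, suppose that $S^\perp$ contains a positive vector, the other case in (E3) being symmetric. By (E2) it contains $v=\sum_ja_j\xi^j\ge a$. Then $s^Ta\le s^Tv=a^Tv$, which gives $\|a/x\|\le2n^2\Delta/\mu$.

By symmetry, assume that we stop with $\|a/x\|\le1/100$. Put $\tilde x=x-a$, a positive vector of $S^\perp$. In particular, $a\notin S$. Consider the auxiliary problem with affine spaces $\tilde x+S_1^\perp$ and $c+S_1$. For $M>100\|c/s\|$, the triple $(\tilde x,c+Ms,M\mu)$ has $\delta\le0.3$ for this problem. Center it and run the algorithm. (If $S_1=\mathbb R^n$, it stops at its first iteration.)

Along the resulting polygonal path, $x\in S^\perp$ and $s\in c+\nu a+S$ for a unique $\nu$, which starts at $M$. Suppose that $\nu$ reaches zero before the end, at a triple $(x,s,\mu)$. There $\delta\le0.4$. If $Ax^0=b$ and $M'>100\|x^0/x\|$, then $(x^0+M'x,s,M'\mu)$ has $\delta\le1/2$ for (1). We center it and apply Theorem 3.

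Otherwise we reach a complementary pair $(x,s)$ with $\nu\ge0$. Here $a^Tx=a^T\tilde x>0$ and $c^Tx=-\nu a^Tx$. If $\nu>0$, then $x$ certifies that the dual in (1) is infeasible. If $\nu=0$, then $s$ is dual feasible. Since $x$ has more than $m$ positive components, we can solve $Ax^0=b$ within its support, and $(x^0+M'x,s)$ is optimal for large $M'$. ∎

## 5 The Measure $\Lambda(A)$ for Random $A$

It remains to bound $\Sigma(V)$, which involves a supremum over a continuum of weights. We first reduce this to finitely many cases.

Fix an ordering and a positive integer $Q$. For integers $l$, let $\psi(l)=\min\{1,2^l\}$ if $l\ge-Q$, and $\psi(l)=0$ otherwise. For a weight $w$ define

$$u^i=\big(\psi(i-\lfloor\log_2w_j\rfloor)\big)_{j\le d},\qquad \mathcal U(w)=\{u^i:i\in\mathbb Z\}.$$

Put $L=n(Q+2)$. As $i$ increases, each component of $u^i$ changes at $Q+1$ consecutive steps, so $|\mathcal U(w)|\le L$. For the same reason, $\mathcal U(w)$ is determined by the order of the integers $\lfloor\log_2w_j\rfloor$ and their consecutive differences truncated at $Q+1$. Hence at most $L^n$ different sets $\mathcal U(w)$ occur. They do not depend on $V$.

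For $k>d$ and $u\in\mathbb R^d$, let

$$h_k(u)=\max\{z_k:\ z\in C_{k-1},\ \phi_{k-1}(z)=1,\ z_{[d]}\le u\},$$

with the value $-\infty$ if the set is empty.

**Lemma 3** *Let $V$ be generic with $n\Delta\le2^Q$. If $k>d$ and $\sigma_k\le1/2$, then $0\le h_k(u)\le8n\sigma_k$ for some $u\in\mathcal U(w)$.*

**Proof.** Let $z$ be a vertex of $P_k$ with $\phi_k(z)=r_k$. Then $\phi_{k-1}(z)\ge r_k/2$, so $\bar z=z/\phi_{k-1}(z)$ has $w^T\bar z\le2/r_k$. Choose $i$ with $2/r_k\le2^i<4/r_k$. For $j\le d$ we have $\bar z_j\le\min\{1,2^i/w_j\}$, and by (E1) either $\bar z_j=0$ or $\bar z_j\ge2^{-Q}$. Thus $\bar z_{[d]}\le u^i$, and $h_k(u^i)\ge0$.

A point $z'$ attaining $h_k(u^i)$ therefore lies in $C_k$. It satisfies $w^Tz'\le n2^{i+1}\le8n/r_k$, so $z'_k\le8n\sigma_k$. ∎

As in [12], we take moments of order $1/2$. For a finite set $\mathcal U\subset\mathbb R^d$, define

$$Y(V)=\prod_{k>d}\Big(1+\sum_{u\in\mathcal U}|h_k(u)|^{-1/2}\Big).$$

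The factors are dependent. We separate them with a small random shear, which translates each $h_k$ by a fresh random amount while hardly changing the law of $A$. Translating an optimal value by one random parameter is familiar from isolation arguments such as those of [3].

**Lemma 4** *Let $A$ be $\tau$-smoothed, and let $V$ be $S$ or $S^\perp$. Fix an ordering and a set $\mathcal U$ with $|\mathcal U|\le L$. For $R\ge n$, the expectation of $Y(V)$ over the event $\|A\|_F\le R$ satisfies*

$$E\big(Y(V);\ \|A\|_F\le R\big)\le e\,(1+5L\sqrt nR/\tau)^n .$$

**Proof.** Put $\zeta=\tau^2/(5nR^2)$. Let $\lambda_{d+1},\dots,\lambda_n$ be uniform on $[-\zeta,\zeta]$, independent of each other and of $A$. Let $\Gamma_{kj}=\lambda_k$ for $k>d$ and $j<k$, with all other entries zero, and set $T=(I-\Gamma)^{-1}$. The equation $z'=Tz$ means that

$$z'_{[d]}=z_{[d]},\qquad z'_k=z_k+\lambda_k\phi_{k-1}(z')\quad(k>d).$$

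So, for fixed $V$, the value $h_k(u)$ of the subspace $TV$ equals $\lambda_k$ plus a function of $\lambda_{d+1},\dots,\lambda_{k-1}$. For every $h$ we have $E|h+\lambda_k|^{-1/2}\le2/\sqrt\zeta$. Integrating over $\lambda_n,\lambda_{n-1},\dots$ in turn gives

$$E_\lambda Y(TV)\le(1+2L/\sqrt\zeta)^n.\tag{7}$$

Now fix $\lambda$. Put $A'=AT^{-T}$ if $V=S$, and $A'=AT$ if $V=S^\perp$. In both cases $V(A)=TV(A')$, and the map $A\mapsto A'$ preserves volume.

Since $\|\Gamma\|\le n\zeta\le1/2$, the bound $\|A\|_F\le R$ implies $\|A'-A\|_F\le2n\zeta R$. It also implies $\|A-EA\|_F\le2R$. The density $f$ of $A$ then satisfies

$$\ln f(A)-\ln f(A')\le\frac{8n\zeta R^2+4n^2\zeta^2R^2}{2\tau^2}\le1 .$$

Changing variables shows that the expectation in the lemma is at most $e\int Y(TV(A'))f(A')\,dA'$. Average over $\lambda$ and apply (7). ∎

We can now prove the main estimate.

**Theorem 4** *There is an absolute constant $K$ with the following property. If $A\in\mathbb R^{m\times n}$ is $\tau$-smoothed and $1\le m<n$, then $A$ is generic with probability one, and*

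$$\Pr\big(\Lambda(A)>K(n\ln(n/\tau)+t)\big)\le4e^{-t}\qquad(t\ge0).$$

**Proof.** Let $R=2n+\sqrt{2t}$. By Gaussian concentration, $\|A\|_F\le R$ except with probability $e^{-t}$.

A Gaussian variable $g$ with standard deviation at least $\tau$ has density at most $1/(\tau\sqrt{2\pi})$. Hence $E|g|^{-1/2}\le(1+2/\sqrt{2\pi})/\sqrt\tau\le2/\sqrt\tau$. Now $|\det A_B|$ is the product of the distances from each column to the span of the preceding ones. Given those columns, each distance is at least the absolute value of such a variable. So $E|\det A_B|^{-1/2}\le(2/\sqrt\tau)^m$, and in particular $A$ is almost surely generic. Markov's inequality and a union bound over $B$ show that, outside a further event of probability $e^{-t}$,

$$\Delta\le\Delta_0:=e^{2t}4^n(4R/\tau)^m .$$

Take $Q=\lceil\log_2(n\Delta_0)\rceil=O(n\ln(n/\tau)+t)$, and let $V$ be $S$ or $S^\perp$. When $\Delta\le\Delta_0$, Lemma 3 gives

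$$e^{\Sigma(V)/2}\le(8n)^{n/2}\sum Y(V),$$

where the sum is over the $n!$ orderings and the at most $L^n$ sets $\mathcal U(w)$. Apply Lemma 4 and Markov's inequality. Outside one more event of probability $e^{-t}$ for each of the two subspaces,

$$\Sigma(V)\le2t+O\big(n\ln(nQR/\tau)\big)=O(n\ln(n/\tau)+t).$$

The last step uses $n\ln(1+t/n)\le t$. ∎

Integrating the tail bound gives $E\Lambda(A)=O(n\ln(n/\tau))$. With Theorem 2, this answers the question of the introduction.

**Corollary 1** *Let $A$ be $\tau$-smoothed and $0<\gamma\le1/2$. Then*

$$\frac n4\le E\,\Pi_\gamma(A)=O\Big(n+\frac{n\ln(n/\tau)}{\ln(1/\gamma)}\Big).$$

*In particular, for standard Gaussian $A$ we have $E\,\Pi_{1/n}(A)=\Theta(n)$ and $E\,\Pi_{1/2}(A)=O(n\ln n)$.*

**Corollary 2** *Let $A$ be $\tau$-smoothed. The maximum number of iterations of the algorithm of Section 4, over all $b,c$ and all centered starting triples, has expectation*

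$$O\big(n^{3/2}\ln(n/\tau)\big).$$

*The same bound holds, with no starting point and no feasibility assumption, for the procedure of Proposition 1. Here $a$ is drawn independently of $A$ from $N(\mathbf 1,I/(400n))$, conditioned on $\|a-\mathbf 1\|\le1/10$, and $b,c$ may depend on both $A$ and $a$.*

**Proof.** The first claim follows from Theorems 3 and 4.

For the second, the conditioning event has probability at least $3/4$, so it suffices to bound $E\Lambda(S_1)$ and $E\Lambda(S_2)$ without it. We may ignore $S_i$ if it is $\mathbb R^n$. Replace $\tau$ by $\min\{\tau,1/(20\sqrt n)\}$. Then $(A,a)$ is a $\tau$-smoothed array with at most $n^2$ entries, and the proof of Theorem 4 applies with two changes.

First, Lemma 4 holds for $S_1$, $S_2$ and their orthogonal complements, with $(A,a)$ in place of $A$. In each case, the subspace is mapped by $T^{-1}$ when the rows of $A$ and the vector $a$ are each multiplied by the appropriate one of $T^{-1}$ and $T^T$. This change of variables preserves volume and obeys the same displacement bound.

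Second, we must bound $\Delta(S_i)$. Append the row $a^T$ to an orthonormal basis of $S$ or $S^\perp$. The Gram determinant is at most $\|a\|^2\le R^2$. Given $A$, each maximal minor is Gaussian with standard deviation at least $\tau/\Delta(S)$. Hence $S_i$ is almost surely generic, and $\Delta(S_i)\le2^ne^tR\Delta(S)/\tau$ outside an additional event of probability $e^{-t}$. So $Q$ keeps the same order. ∎

Lastly, every signing $A_{-J}$, obtained by negating the columns indexed by $J$, is again $\tau$-smoothed. Replacing $t$ by $t+n\ln2$ in Theorem 4 covers all signings at once.

**Corollary 3** *If $A$ is $\tau$-smoothed, then $E\max_J\Lambda(A_{-J})=O(n\ln(n/\tau))$. Thus Corollary 1 and the first claim of Corollary 2 remain true when the adversary also chooses the signing after seeing $A$.*
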